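# Limits to cross-subsidization on highways with grouped users

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized highway problems with a priori unions, the coalitional Tijs value lets busy sections finance quiet ones, but it can penalize unions that form an alliance. The Owen and Shapley-Tijs values never penalize an alliance, but they make every section finance itself. This paper studies how far the two aims can be reconciled when unions pay nonnegative section tolls and exclusive sections are priced at cost.

Consider a quiet section used by $n$ unions and $d$ busy sections used by $b>n$ unions each, and let $2\le k\le n/d$. If alliances are never harmful, there is a grouping in which $k$ unions use both the quiet section and one busy section, and yet at most the fraction $\prod_{j=2}^{d}(1-\frac{n}{jb})$ of the quiet section is subsidized. This bound is exact when the busy sections are sufficiently more expensive. Under a similar cost condition, with $n\ge 2k$ and no limit on the number of sections, the best guarantee for the ratio between the two tolls per unit of cost is of order $\min\{b/n,\ln(n/k)\}$. The rules attaining these bounds protect sections named in advance. We also construct an anonymous rule with smaller cross-subsidies that needs no cost condition.

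## 1. Introduction

This paper asks how much of a lightly used highway section can be paid for by the users of a busier one, if groups of users must never lose by negotiating together.

Highway games were studied by Kuipers et al. (2013) and generalized by Sudhölter and Zarzuelo (2017). Gómez-Rodríguez et al. (2023) add the a priori unions of Owen (1977) and compare three values, all of which charge unions through section tolls. Extending a result of Vázquez-Brage et al. (1997) for airports, they prove that no alliance pays more under the Owen value. They show that this fails for the coalitional Tijs value of Casas-Méndez et al. (2003), whose appeal is that busy sections support quiet ones. Their Shapley-Tijs value protects alliances by confining this solidarity to the members of each union. Whether solidarity between unions has to be given up is left open.

Several other works bear on this question. Dong et al. (2012) characterize the toll that divides each section equally among its users by axioms that include routing-proofness, and Moulin (2014) combines routing-proofness with core stability in networks. Knudsen and Østerdal (2012) study merging and splitting in general cooperative games and their relation to the core. The classical limit on cross-subsidies is the stand-alone test of Faulhaber (1975), and Blier-Wong et al. (2026) likewise measure the price of solidarity against the core. Soto-Rodríguez et al. (2025) and Shan and Chu (2026) use the Tijs value for a different task, the division of collected tolls among sections. To our knowledge, none of these works bounds the cross-subsidies that alliances permit.

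Our first contribution is such a bound (Theorem 3.1). It binds even where the core allows the same toll per unit of cost on both sections. The cause is free riding, reminiscent of the public good problem of Mailath and Postlewaite (1990). A union that links a quiet section to a busy one pays part of the resulting subsidy. Each new link must therefore lower the toll on the quiet section, so the first link has to leave room for all later ones.

Our second contribution shows that the bound cannot be improved when the busy sections are sufficiently expensive. Theorem 3.2 attains it exactly for given traffic levels. Theorem 3.3 gives one rule that attains its order at all traffic levels. Both rules protect sections named in advance. Finally, Theorem 3.4 gives an anonymous value with cross-subsidies between unions that never harms an alliance and keeps all the axioms common to the three values of Gómez-Rodríguez et al. (2023).

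Section 2 presents the model and Section 3 the results. Section 4 turns to the AP-9 highway, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Generalized highway problems with a priori unions

A *problem* is a pair $(\Gamma,P)$ with $\Gamma=(N,K,C,T)$. Here $N$ is a finite set of agents, $K$ is a finite set of sections, and $C(t)>0$ is the cost of section $t$. Agent $i$ uses the nonempty set $T(i)\subseteq K$, and every section is used by some agent. The partition $P=\{P_a\}_{a\in M}$ of $N$ lists the unions, and union $a$ uses $T(P_a)=\bigcup_{i\in P_a}T(i)$.

Let $\mathscr A_t$ be the set of unions using $t$, and let $n_t=|\mathscr A_t|$ be its *traffic*. Section $t$ is *exclusive* if $n_t=1$. We write $C(L)=\sum_{t\in L}C(t)$, $H_d=\sum_{j=1}^d1/j$ and $x_+=\max\{x,0\}$.

**Definition 2.1.** A *toll rule* assigns to every problem a vector $p\in\mathbb R_+^K$ such that $\sum_t n_tp_t=C(K)$, and $p_t=C(t)$ for every exclusive $t$. Union $a$ pays $\pi_a=\sum_{t\in T(P_a)}p_t$. The *rate* of section $t$ is $\rho_t=p_t/C(t)$, and its *subsidized fraction* is $F_t=1-n_t\rho_t$.

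Tolls may depend on the entire problem in any way. The Owen and Shapley-Tijs values charge unions the *Shapley tolls*, $\rho_t=1/n_t$. The coalitional Tijs value applies one common rate to all nonexclusive sections (Gómez-Rodríguez et al., 2023, Section 3).

### 2.2. Alliances

An *alliance* is a nonempty set $S\subseteq M$ of unions that merge into one. Primes denote quantities after the merger.

**Definition 2.2.** We consider the following properties of a toll rule.

- **Alliance benefit (AB):** $\pi'_S\le\sum_{a\in S}\pi_a$ for every problem and every alliance $S$.
- **Covariance under a prolongation for exclusive use by a union (CPEU):** adding a section used by only one union raises that union's payment by the cost of the section and leaves the other payments unchanged.
- **Anonymity (AN):** the tolls depend only on the costs and the sets $\mathscr A_t$, and not on the names or order of unions and sections.

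Given $S$, put $j_t=|\mathscr A_t\cap S|$ and $\sigma_t=j_t/n_t$. If $j_t\le1$, neither $n_t$ nor $\sigma_t$ changes. If $j_t\ge1$, then $n'_t=n_t-j_t+1$ and $\sigma'_t=1/n'_t$.

We call $t$ *absorbed* if $j_t=n_t\ge2$, and *split* if $2\le j_t<n_t$. Only split sections have $\sigma'_t\neq\sigma_t$, and for them
$$
\sigma_t-\sigma'_t=\frac{(j_t-1)(n_t-j_t)}{n_t\,n'_t}\ \ge\ \max\Big\{\frac1{3n'_t},\frac{\sigma_t}4\Big\}.\tag{1}
$$
Indeed, $u=j_t-1$ and $v=n_t-j_t$ are positive integers, so $uv\ge(u+v+1)/3$ and $uv\ge(u+1)(v+1)/4$.

A pair of unions is *inner*, *mixed* or *outer* if it has two, one or no members in $S$, respectively.

## 3. Main results

We first bound the subsidies compatible with (AB). We then construct rules that attain the bounds, and end with an anonymous rule.

### 3.1. Bounds on cross-subsidies

The following lemma is an elementary stand-alone argument of the kind familiar from the literature on merging and splitting.

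**Lemma 3.1.** *Let a toll rule satisfy (AB).*

*(a) If no union uses both a section in $L\subseteq K$ and a section outside $L$, then $\sum_{t\in L}n_tp_t=C(L)$.*

*(b) If $\ell$ unions use only section $s$, with $1\le\ell<n_s$, then $p_s\le C(s)/(\ell+1)$.*

*Proof.* (a) If the users of $L$ merge, all their sections become exclusive and they pay $C(L)$. By (AB), they paid at least $C(L)$ before. The same holds for $K\setminus L$, and the two payments add up to $C(K)$.

(b) Let all the other unions merge. Every section except $s$ is then exclusive, so the toll on $s$ is $C(s)/(\ell+1)$. By (AB), $C(K)-\ell C(s)/(\ell+1)\le C(K)-\ell p_s$. ∎

Any traffic levels can be realized by unions that use one section each. By part (a), the Shapley tolls are therefore the only ones that satisfy (AB) and depend on costs and traffic levels alone. This observation is close to the characterization of Dong et al. (2012). Cross-subsidies must thus depend on which unions the sections have in common, and the next theorem limits their size.

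**Theorem 3.1.** *Let a toll rule satisfy (AB). Let $2\le k\le n<b$ be integers, and put*
$$
\gamma=\frac nb,\qquad \Pi_d=\prod_{j=2}^d\Big(1-\frac\gamma j\Big).
$$
*In (a) and (b), fix any sections $t,s_1,\dots,s_d$ with any costs. The problems obtained there have exactly these sections, with $n_t=n$ and $n_{s_i}=b$ for all $i$.*

*(a) If $1\le d\le n/k$, there is a problem in which $t$ and one section $s=s_i$ have exactly $k$ common unions, no other two sections have a common union, and $F_t\le\Pi_d$.*

*(b) If $d=\binom n2$, there is a problem in which $t$ and one section $s=s_i$ have exactly two common unions, and $F_t\le\prod_{j=3}^n(1-2\gamma/j)$.*

*(c) If the rule also satisfies (CPEU) and (AN), then $F_t\le\Pi_{\lfloor n/k\rfloor}$ in every problem with just two sections $t,s$, traffic levels $n_t=n$ and $n_s=b$, and $k$ common unions.*

*Proof.* For (a) and (b), let $\Gamma$ have $n$ agents who use only $t$ and, for each $i$, $b$ agents who use only $s_i$. Only the partition will vary, and it will never change the traffic levels.

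(a) Choose disjoint sets $B_1,\dots,B_d$ of $k$ agents of $t$ each, and match the agents of $B_i$ with $k$ agents of $s_i$. For $I\subseteq\{1,\dots,d\}$, let $P^I$ consist of the matched pairs for $i\in I$, with all other agents as singletons. Under $P^I$, write
$$
D(I)=C(t)-np_t,\qquad E_i(I)=bp_{s_i}-C(s_i).
$$
Lemma 3.1(a) gives $E_i(I)=0$ for $i\notin I$, and hence $\sum_{i\in I}E_i(I)=D(I)$.

For $i\in I$, the partition $P^I$ arises from $P^{I\setminus i}$ through $k$ successive alliances. Each joins a singleton of $t$ with a singleton of $s_i$, so by (AB) none of them increases $p_t+p_{s_i}$. It follows that
$$
D(I\setminus i)\le D(I)-\gamma E_i(I).
$$
Averaging over $i\in I$, we find some $i$ with
$$
D(I\setminus i)\le\Big(1-\frac{\gamma}{|I|}\Big)D(I).
$$
Since tolls are nonnegative, $D(\{1,\dots,d\})\le C(t)$. Applying the last inequality $d-1$ times yields a singleton $I$ with $D(I)\le\Pi_dC(t)$.

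(b) Number the agents of $t$ from $1$ to $n$, and index the busy sections by the pairs $\{i,j\}$ of these numbers. In section $s_{ij}$, reserve one agent for $i$ and another for $j$. For $V\subseteq\{1,\dots,n\}$, let $P^V$ join each $i\in V$ with its $n-1$ reserved agents and leave all others as singletons. Define $D(V)$ and $E_{ij}(V)$ as before, so that the $E_{ij}(V)$ add up to $D(V)$.

By Lemma 3.1, $E_{ij}(V)\le0$ unless $\{i,j\}\subseteq V$. For $i\in V$, a single alliance turns $P^{V\setminus i}$ into $P^V$. Hence (AB) gives
$$
D(V\setminus i)\le D(V)-\gamma\sum_{j\ne i}\big(E_{ij}(V)-E_{ij}(V\setminus i)\big)\le D(V)-\gamma\sum_{j\ne i}E_{ij}(V).
$$
The same sign condition gives $\sum_{i\in V}\sum_{j\ne i}E_{ij}(V)\ge2D(V)$. Thus some $i\in V$ satisfies $D(V\setminus i)\le(1-2\gamma/|V|)D(V)$. Descending from $|V|=n$ to $|V|=2$ proves the claim.

(c) Let $p^*$ be the tolls of the two-section problem. Apply (a) with $d=\lfloor n/k\rfloor$ and $C(s_1)=\dots=C(s_d)=C(s)$. Let $p$ be the tolls of the resulting problem and $s_i$ the section linked to $t$.

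Merge one union that uses only $s_i$ with all users of the other busy sections. By Lemma 3.1(a), this alliance pays $p_{s_i}+(d-1)C(s)$ before the merger. By (CPEU) and (AN), it pays $p^*_s+(d-1)C(s)$ afterwards. Thus $p^*_s\le p_{s_i}$. Since
$$
np^*_t+bp^*_s=C(t)+C(s)=np_t+bp_{s_i},
$$
we obtain $p^*_t\ge p_t$. ∎

**Corollary 3.1.** *In case (a), and in case (c) with $d=\lfloor n/k\rfloor$, put $\eta=H_d-1$. Then*
$$
\frac{\rho_t}{\rho_s}\ \ge\ \frac{C(s)}{C(s)+C(t)}\cdot\frac{\eta}{1+\gamma\eta}\ \ge\ \frac{C(s)}{C(s)+C(t)}\cdot\frac12\min\Big\{\eta,\frac bn\Big\}.
$$
*In case (b), $\rho_t/\rho_s\ge(1-1/b)\,\eta/(1+\gamma\eta)$ with $\eta=2H_n-3$.*

*Proof.* In every case $F_t\le\exp(-\gamma\eta)\le1/(1+\gamma\eta)$. Therefore $b\rho_t=(1-F_t)/\gamma\ge\eta/(1+\gamma\eta)$. In (a) and (c), $bp_s\le C(s)+C(t)$. In (b), Lemma 3.1(b) gives $\rho_s\le1/(b-1)$. ∎

**Remark 3.1.** The core does not explain this bound. In case (a) or (c), give $t$ and $s$ the common rate
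$$
\rho=\frac{C(s)+C(t)}{bC(s)+nC(t)},
$$
and use the Shapley tolls elsewhere. We have $n\rho\le1$, and also $(b-k)\rho\le1$ whenever $kC(s)\ge bC(t)$. No set of unions then pays more than the cost of the sections it uses. For such costs the core allows the ratio $1$, whereas the ratio forced by (AB) tends to infinity when $d$ and $b/n$ do.

### 3.2. Sponsorship rules

Fix in advance a set $K_0$ of $m$ *protected* sections, which need not occur in every problem.

**Definition 3.1.** An unprotected section $s$ is a *sponsor* of a protected section $t$ if
$$
|\mathscr A_s\cap\mathscr A_t|\ge2\quad\text{and}\quad C(s)\ge3m\,n_s\,C(t).
$$
A *sponsorship rule* chooses, for each protected $t$, fractions $f_{st}\ge0$ for its sponsors, with $\sum_sf_{st}\le1$. The amount $f_{st}C(t)$ is divided equally among the users of $s$, and the rest of $C(t)$ equally among the users of $t$. The cost of an unprotected section is divided equally among its own users.

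This is a toll rule, with $F_t=\sum_sf_{st}$ for protected $t$ and $\rho_s\ge1/n_s$ for unprotected $s$. An alliance pays $\sum_tx_tC(t)$, where $x_t=\sigma_t$ for unprotected $t$ and
$$
x_t=\sigma_t(1-F_t)+\sum_s\sigma_sf_{st}\in[0,1]
$$
for protected $t$. We call a protected section *regular* for the alliance if none of its sponsors, before or after the merger, is split.

**Lemma 3.2.** *A sponsorship rule satisfies (AB) if $x'_t\le x_t$ for every alliance and every regular section $t$.*

*Proof.* By (1), the alliance loses nothing on unprotected sections, and it saves at least $C(s)/(3n'_s)$ on each split one. If a protected $t$ is not regular, it has a split sponsor $s$ before or after the merger. Since $n'_s\le n_s$, the loss on $t$ is at most $C(t)\le C(s)/(3mn'_s)$. Each $s$ has to cover at most $m$ such losses. ∎

Three facts about a regular section follow directly from the definitions.

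- A former sponsor is either absorbed or has $j_s\le1$.
- A former sponsor with $j_s\le1$ remains a sponsor.
- Every sponsor after the merger has $j_s\le1$, so its traffic is unchanged.

In both constructions below, the fractions $f_{st}$ depend only on $\mathscr A_t$, the sponsors of $t$, their traffic and the sets $\mathscr A_s\cap\mathscr A_t$. Hence $x'_t=x_t$ for regular $t$ with $j_t=0$, and we need only consider $j_t\ge1$. Moreover, an exclusive section neither is nor has a sponsor, so both rules satisfy (CPEU).

**Theorem 3.2.** *Let $2\le n<b$ and fix sections $t,s_1,\dots,s_d$. There is a toll rule, defined on all problems and satisfying (AB) and (CPEU), with the following property. If $n_t=n$, and some $s_i$ has traffic $b$, at least two unions in common with $t$, and cost $C(s_i)\ge3bC(t)$, then $F_t\ge\Pi_d$.*

*In particular, Theorem 3.1(a) is exact when $C(s_i)\ge3bC(t)$ for all $i$.*

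*Proof.* Take $K_0=\{t\}$ and $\gamma=n/b$. Call a sponsor *active* if it is one of $s_1,\dots,s_d$, its traffic is $b$, and $n_t\le n$. Put $G_0=g_0=0$ and
$$
G_r=\prod_{j=r+1}^d\Big(1-\frac\gamma j\Big),\qquad g_r=\frac{G_r}r\qquad(1\le r\le d).
$$
When $r$ sponsors are active, each pays the fraction $g_r$, and the other sponsors pay nothing. The stated property holds because $G_r\ge G_1=\Pi_d$ for $r\ge1$. For $r\ge2$ we have
$$
G_r-G_{r-1}=\gamma g_r,\qquad (r-1)(g_{r-1}-g_r)=(1-\gamma)g_r.\tag{2}
$$

To prove (AB), let $t$ be regular with $j_t\ge1$. If no sponsor is active before the merger, then $x_t=\sigma_t\ge1/n'_t\ge x'_t$, because any active sponsor afterwards has traffic $b>n'_t$.

Otherwise $n'_t\le n_t\le n$. Suppose that $r$ sponsors are active before the merger, that $q$ of them are not absorbed, and that $u\le q$ of them have $j_s=0$. These $q$ sponsors remain active, so the new number of active sponsors is some $r'\ge q$. Define
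$$
X(i)=\frac{1-G_i}{n'_t}+\frac{G_i-ug_i}{b}\qquad(q\le i\le d).
$$
Then $x'_t\le X(r')$. For $i>q$ and $i\ge2$, equations (2) and $u\le i-1$ give
$$
X(i)-X(i-1)\le-\gamma g_i\Big(\frac1n-\frac1b\Big)+\frac{(1-\gamma)g_i}b=0.
$$
If $q=0$, we also have $X(1)\le X(0)$, since $b>n'_t$. Hence $x'_t\le X(q)$.

Before the merger, the alliance paid the contributions of the absorbed sponsors in full. Thus
$$
x_t\ge\frac{1-G_r}{n'_t}+\frac{(q-u)g_r}b+(r-q)g_r.
$$
Since $G_r\ge G_q$, and $g_q\ge g_r$ when $q\ge1$, it follows that
$$
X(q)-x_t\le(G_r-G_q)+q(g_q-g_r)-(r-q)g_r=0.
$$
Lemma 3.2 completes the proof. ∎

The previous rule is designed for given $n$, $b$ and $d$. The next one handles all traffic levels and any number of sponsors.

**Theorem 3.3.** *Fix a set $K_0$ of $m$ sections and $\beta\in(0,1)$. There is a toll rule, defined on all problems and satisfying (AB) and (CPEU), with the following property. If $t\in K_0$ and $s\notin K_0$ have $k\ge2$ common unions and $C(s)\ge3mn_sC(t)$, then*
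$$
\frac{\rho_t}{\rho_s}\le\min\Big\{\frac{n_s}{n_t},\ \ \frac2\beta\ln\frac{n_t}k+1+\frac1\beta\Big(1+\ln\frac2{1-\beta}\Big)\Big\}.
$$
*For $\beta=1/2$, the second term is at most $4\ln(n_t/k)+6$.*

*Proof.* **The rule.** Put $z_0=1+1/\beta$ and
$$
\varphi(z)=\frac{1-\beta}\beta\big(\exp(\beta(z-z_0))-1\big)_+ .
$$
This function is convex, vanishes for $z\le z_0$, and has derivative $\beta\varphi(z)+1-\beta$ for $z>z_0$.

Let $t$ be protected, with $n=n_t\ge2$, and put $Z=\binom n2$. For each pair $e\subseteq\mathscr A_t$, let $\nu_e$ be the largest traffic of a sponsor used by both members of $e$, with $\nu_e=1$ if there is none. The function
$$
L(y)=ny+\frac1Z\sum_e\Big(1-\frac n{\nu_e}\Big)_+\varphi(\nu_ey)
$$
is continuous and strictly increasing, with $L(0)=0$ and $L(1/n)\ge1$. Let $\theta\in(0,1/n]$ solve $L(\theta)=1$.

Pair $e$ assigns the fraction $f_e=\varphi(\nu_e\theta)/Z$, in equal parts, to the sponsors attaining $\nu_e$. If $f_e>0$, then $\nu_e>z_0/\theta>n$. With $F=\sum_ef_e$, the equation $L(\theta)=1$ therefore gives
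$$
\rho_t=\frac{1-F}n=\theta-\sum_e\frac{f_e}{\nu_e}\ \ge\ \theta\Big(1-\frac F{z_0}\Big).\tag{3}
$$
If $F>1$, then (3) and $n\theta\le1$ would give $1-F\ge\min\{0,1-F/z_0\}>1-F$. Hence $F\le1$, so we have a sponsorship rule, and $\rho_t\ge\theta(1-1/z_0)$.

**The guarantee.** At least $\binom k2$ pairs have $\nu_e\ge n_s$. Since $F\le1$,
$$
\varphi(n_s\theta)\le Z\Big/\binom k2\le\frac{2n^2}{k^2},
\qquad\text{and so}\qquad
n_s\theta\le z_0+\frac1\beta\ln\frac{2n^2}{(1-\beta)k^2}.
$$
Together with $\rho_t\le\theta\le1/n$ and $\rho_s\ge1/n_s$, this proves the stated inequality.

**Property (AB).** Let $t$ be regular, with $j=j_t\ge1$ and $n'=n-j+1$. If $n'=1$, every former sponsor is absorbed and $x_t=x'_t=1$. Assume that $n'\ge2$.

Sponsors used by both members of an inner pair are absorbed, and those used by both members of a mixed pair have $j_s=1$. For an outer pair $e$, neither $\nu_e$ nor the set of sponsors attaining it changes. Let $\lambda_e$ be the proportion of these sponsors with $j_s=0$, or zero if there are none. Define
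$$
O(y)=\frac1Z\sum_{e\text{ outer}}\frac{\lambda_e\varphi(\nu_ey)}{\nu_e},\qquad
J=\sum_{e\text{ inner}}\Big(1-\frac1{\nu_e}\Big)f_e,\qquad
\delta=(j-1)\rho_t+J.
$$
Using (3) before and after the merger, and $Z'\le Z$, we obtain
$$
x_t=\theta+\delta-O(\theta),\qquad x'_t\le\theta'-O(\theta').\tag{4}
$$

Suppose first that $\theta'\le\theta$. On $[0,\theta]$, the slope of $O$ is at most $\beta F+1-\beta\le1$. Thus $y-O(y)$ is nondecreasing there, and (4) gives $x'_t\le x_t$.

Suppose now that $\theta'>\theta$. As $O$ is nondecreasing, it suffices to show that $\theta'\le\theta+\delta$. Equivalently, we show $L^*(\theta+\delta)\ge1$, where $L^*$ is the function $L$ after the merger.

If $\nu\theta>z_0$, then $\beta\nu\delta\ge\beta(j-1)(z_0-1)=j-1$. By convexity,
$$
\varphi(\nu(\theta+\delta))\ge(1+\beta\nu\delta)\,\varphi(\nu\theta)\ge j\,\varphi(\nu\theta).\tag{5}
$$
If $\nu\theta\le z_0$, then (5) holds trivially.

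For $o\in\mathscr A_t\setminus S$, the $j$ mixed pairs containing $o$ are replaced by one pair, whose value of $\nu$ is at least the largest of theirs. By (5), its term in $L^*(\theta+\delta)$ is at least the sum of $(1-n'/\nu_e)f_e$ over these $j$ pairs. The term of an outer pair $e$ is at least $(1-n'/\nu_e)f_e$. Consequently,
$$
\begin{aligned}
L^*(\theta+\delta)&\ge n'(\theta+\delta)+\sum_{e\text{ not inner}}\Big(1-\frac{n'}{\nu_e}\Big)f_e\\
&\ge n'\delta+n'\rho_t+F-J=1+(n'-1)\delta\ge1,
\end{aligned}
$$
where we used (3) and $n\rho_t+F=1$. Lemma 3.2 now gives (AB). ∎

**Remark 3.2.** For $n\ge2k$, the number $H_{\lfloor n/k\rfloor}-1$ is of order $\ln(n/k)$. Corollary 3.1 holds for all costs, so the order $\min\{b/n,\ln(n/k)\}$ in Theorem 3.3 is optimal. For $k=2$, case (b) gives the lower bound $2H_n-3$ as $b\to\infty$, while $2/\beta$ can be taken arbitrarily close to $2$. The leading coefficient is thus determined as well.

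Some cost condition is unavoidable. In the problem of Theorem 3.1(a) with $k=2$, Lemma 3.1(b) gives $C(s)\ge(b-1)F_tC(t)$.

### 3.3. An anonymous value with cross-subsidies

We now dispense with protected sections and cost conditions. Each nonexclusive section is cut into equal slices, one for each pair of its users, and rates are partly equalized among the slices that belong to the same pair.

For $n_t\ge2$, let $w_t=C(t)/\binom{n_t}2$. For a pair $e$ of unions, let $K_e$ be the set of sections used by both, and put $W_e=\sum_{t\in K_e}w_t$. With $\chi(x,y)=(x-y)/(x+y)$, define
$$
y^e_t=w_t\sum_{s\in K_e}\frac{w_s}{W_e}\chi(n_t,n_s)\quad(t\in K_e),\qquad
n_tp_t=C(t)+\frac1{52}\sum_{e\subseteq\mathscr A_t}y^e_t.\tag{6}
$$

**Theorem 3.4.** *Formula (6) defines a toll rule that satisfies (AB), (CPEU) and (AN). In the two-section problem of Theorem 3.1(c), it gives*
$$
F_t=\frac1{52}\cdot\frac{k(k-1)}{n(n-1)}\cdot\frac{w_s}{w_s+w_t}\cdot\frac{b-n}{b+n}>0.
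$$

*Proof.* We have $\sum_ty^e_t=0$ and $|y^e_t|\le w_t$, and exclusive sections lie in no $K_e$. So (6) is a toll rule satisfying (CPEU). Anonymity and the formula for $F_t$ are immediate.

Fix an alliance. It pays $\sum_t\sigma_tC(t)+\frac1{52}\sum_eY_e$, where $Y_e=\sum_{t\in K_e}\sigma_ty^e_t$. Put
$$
B=\sum_{t\text{ split}}\sigma_tC(t).
$$
By (1), the merger lowers the first sum by at least $B/4$. It therefore suffices to show that $\sum_eY_e$ rises by at most $13B$.

We can write $Y_e=Q(w|_{K_e})$, where $Q(0)=0$ and
$$
Q(v)=\frac{\sum_{s,t}v_sv_th_{st}}{\sum_tv_t},\qquad h_{st}=\tfrac12(\sigma_t-\sigma_s)\chi(n_t,n_s).
$$
Since $|h_{st}|\le1/2$, the partial derivatives of $Q$ are bounded by $3/2$ in absolute value. Thus, for nonnegative vectors,
$$
|Q(v)-Q(\tilde v)|\le\tfrac32\|v-\tilde v\|_1.\tag{7}
$$
The same holds after the merger.

*Inner pairs.* These pairs disappear. Their sections are absorbed or split, so
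$$
Y_e=-\sum_{t\in K_e}(1-\sigma_t)y^e_t\ge-\sum_{t\in K_e\text{ split}}w_t.
$$
As $\binom{j_t}2w_t\le\sigma_tC(t)$, the rise is at most $B$.

*Mixed pairs.* The total weight of a split section $t$ in mixed pairs is $j_t(n_t-j_t)w_t\le2\sigma_tC(t)$ before the merger, and $2C(t)/n'_t\le2\sigma_tC(t)$ after it. By (7), deleting the split sections on both sides causes a total error of at most $6B$.

The remaining sections have $j_t=1$, so $\sigma_t=1/n_t$ and their data are unchanged. On vectors supported on them,
$$
Q(v)=\frac{2}{\sum_tv_t}\int_0^\infty\Big(\sum_tv_t\exp(-n_tz)\Big)^2dz-\sum_t\frac{v_t}{n_t}.
$$
This function is subadditive, because $(x+\tilde x)^2/(V+\tilde V)\le x^2/V+\tilde x^2/\tilde V$ for $V,\tilde V>0$. For each $o\notin S$, the vector of the new pair $\{S,o\}$ is the sum of the vectors of the pairs $\{a,o\}$ with $a\in S$. Hence there is no further rise.

*Outer pairs.* The sets $K_e$ are unchanged. Put $\varepsilon_t=\sigma_t$ for split $t$, and $\varepsilon_t=0$ otherwise. For the sections involved and all $y>0$,
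$$
|\sigma_t-\sigma'_t|\le\varepsilon_t,\qquad |\chi(n_t,y)-\chi(n'_t,y)|\le\frac{2(n_t-n'_t)}{n_t}\le2\varepsilon_t.
$$
It follows that $|h_{st}-h'_{st}|\le\frac32(\varepsilon_s+\varepsilon_t)$. Replacing $h$ by $h'$ at the old weights therefore adds at most $3\sum_e\sum_{t\in K_e}w_t\varepsilon_t\le3B$.

Finally, only the weights of split sections change, and they increase. The total weight of such a section in outer pairs is at least $(1-2\sigma_t)C(t)$ before the merger and at most $C(t)$ after it. By (7), this adds at most $3B$.

The total rise is at most $B+6B+3B+3B=13B$. ∎

**Remark 3.3.** The payment $\pi_a$ can be divided within the union as in the Shapley-Tijs value. Each agent pays for the sections that no other agent uses, and the remainder is divided in proportion to the cost of each agent's other sections.

By inspection, the value induced by (6) satisfies the axioms (PO), (ETPA), (ETPU), (PSSA), (CPEA) and (CPEU) of Gómez-Rodríguez et al. (2023). Their characterization of the Shapley-Tijs value therefore fails if coalitional independence of outside changes is replaced by (AB).

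Table 1 compares the rules. The last column refers to the two-section problem of Theorem 3.1(c), under the conditions of each theorem.

| Tolls | (AB) | (CPEU) | (AN) | Quiet section |
|---|---|---|---|---|
| Owen, Shapley-Tijs | yes | yes | yes | $\rho_t/\rho_s=b/n$ |
| Coalitional Tijs | no | yes | yes | $\rho_t/\rho_s=1$ |
| Theorem 3.2 | yes | yes | no | $F_t=\Pi_d$ |
| Theorem 3.3, $\beta=1/2$ | yes | yes | no | $\rho_t/\rho_s\le4\ln(n/k)+6$ |
| Theorem 3.4 | yes | yes | yes | $F_t>0$ |

*Table 1. Properties of the toll rules considered.*

## 4. An application to the Spanish AP-9 highway

Lemma 3.1 is already informative for the data of Gómez-Rodríguez et al. (2023, Tables 2–4), although only traffic levels are reported there. Let every trip be its own union, and assume that each trip covers consecutive sections.

The last section, Morrazo-Vigo, carries 61,032 light vehicles a day, while the preceding one carries 28,279. At least 32,753 trips therefore use only the basic level of Morrazo-Vigo, whose cost is 72,144.60. By Lemma 3.1(b), every toll rule satisfying (AB) charges them at most
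$$
\frac{72{,}144.60}{32{,}754}<2.21.
$$
The Shapley toll is 1.10 and the Tijs toll is 2.59. Hence, whatever the origin-destination matrix, no toll rule satisfying (AB) reproduces the Tijs tolls reported for the AP-9.

## 5. Conclusions

Protecting alliances does not require giving up solidarity between unions, but it limits that solidarity in a way that the core does not detect. For section tolls and sufficiently expensive busy sections, the largest subsidized fraction that can be guaranteed in the setting of Theorem 3.1(a) is exactly $\prod_{j=2}^d(1-\frac n{jb})$. With no limit on the number of sections and $n\ge2k$, the best guarantee for the ratio of rates is of order $\min\{b/n,\ln(n/k)\}$.

Three questions remain open.

1. For $k\ge3$, our bounds place the coefficient of the logarithm between $1$ and $2$.
2. When (AN) and (CPEU) are both required, the largest subsidized fraction is not determined. For fixed $\gamma$ and an expensive busy section, it is at least of order $(k/n)^2$ and at most of order $(k/n)^\gamma$.
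3. We have not determined the optimal subsidies between sections of comparable cost, which is the case most relevant to the AP-9.

## References

Blier-Wong, C., Lauzier, J.-G., & Tsanakas, A. (2026). The price of solidarity in transferable-utility games. arXiv:2612.33234.

Casas-Méndez, B., García-Jurado, I., van den Nouweland, A., & Vázquez-Brage, M. (2003). An extension of the τ-value to games with coalition structures. *European Journal of Operational Research*, 148, 494–513.

Dong, B., Guo, G., & Wang, Y. (2012). Highway toll pricing. *European Journal of Operational Research*, 220, 744–751.

Faulhaber, G. R. (1975). Cross-subsidization: Pricing in public enterprises. *American Economic Review*, 65, 966–977.

Gómez-Rodríguez, M., Davila-Pena, L., & Casas-Méndez, B. (2023). Cost allocation problems on highways with grouped users. arXiv:2304.10002.

Knudsen, P. H., & Østerdal, L. P. (2012). Merging and splitting in cooperative games: Some (im)possibility results. *International Journal of Game Theory*, 41, 763–774.

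Kuipers, J., Mosquera, M. A., & Zarzuelo, J. M. (2013). Sharing costs in highways: A game theoretic approach. *European Journal of Operational Research*, 228, 158–168.

Mailath, G. J., & Postlewaite, A. (1990). Asymmetric information bargaining problems with many agents. *Review of Economic Studies*, 57, 351–367.

Moulin, H. (2014). Pricing traffic in a spanning network. *Games and Economic Behavior*, 86, 475–490.

Owen, G. (1977). Values of games with a priori unions. In R. Henn & O. Moeschlin (Eds.), *Mathematical Economics and Game Theory* (pp. 76–88). Springer.

Shan, E., & Chu, Y. (2026). Weighted proportional toll sharing on general highway networks. arXiv:2611.22892.

Soto-Rodríguez, P., Casas-Méndez, B., & Saavedra-Nieves, A. (2025). Highway toll allocation problem revisited: New methods and characterizations. arXiv:2506.22475.

Sudhölter, P., & Zarzuelo, J. M. (2017). Characterizations of highway toll pricing methods. *European Journal of Operational Research*, 260.

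Vázquez-Brage, M., van den Nouweland, A., & García-Jurado, I. (1997). Owen's coalitional value and aircraft landing fees. *Mathematical Social Sciences*, 34, 273–286.
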